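# Granger Causality from One-Bit Measurements of Non-Resonant Autoregressions with Unknown Noise: Almost, but Not Quite, the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately Granger causality can be inferred from one undithered bit per channel and sample when the signals need not be Gaussian. The signals form a stable vector autoregression whose poles are nonzero and non-resonant, meaning that no pole is a product of two or more poles. The thresholds are unknown. The i.i.d. innovations have an unknown density, which need not be smooth but must be bounded away from zero near one point determined by the thresholds and coefficients. First, the covariances of the bits are expanded in products of the poles. Given bounds on the order and on the pole moduli, this yields an estimator of the order, of the coefficients up to channel scaling, and of the causal graph. For every $\varepsilon>0$, it attains error $T^{-1/2+\varepsilon}$ from $T$ samples, uniformly over any compact class of such models with bounded moments of all orders. Then this rate is shown to be the best that holds for all such classes. For every sequence $\varepsilon_T\to0$, there is a compact class with bounded innovations in which no test detects links of strength $T^{-1/2+\varepsilon_T}$.

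## 1 Introduction

When several signals are recorded together, one often wants to know which of them drive the others. In Granger's formulation [6], $x$ causes $z$ if the past of $x$ changes the conditional law of the next value of $z$, once the other past measurements are given. In sensor networks and alarm systems, the record may show only whether each signal exceeded a threshold. One must then ask whether the causal relations can still be inferred, and how long a record is needed.

Ahmadi, Nair and Weyer [1] answered the first question for zero-mean Gaussian signals with a partial Markov property. They expressed non-causality as a rank condition on a correlation matrix and recovered that matrix from the signs through the arcsine law [16]. Among the problems they left open are convergence rates, determination of the order, and removal of the Gaussian assumption. Gaussian latent signals also underlie the binary-data estimators of [4, 10, 13].

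Other noise laws have been treated when more is available than the bits alone. One option is a random dither [5]. Another is an observed input, as in Manski's maximum score method [11] and its recent extension to finite impulse response systems, which has rate $(\log T/T)^{1/3}$ [7]. For binary regression with observed regressors and median-zero noise, Chamberlain [3] showed that the information bound is zero. Horowitz [9] approached the rate $T^{-1/2}$ in that model by assuming smoothness. Our results have a similar shape, but use no dither, no observed input and no smoothness assumption.

The contributions are as follows. They concern autoregressions with nonzero, non-resonant poles and an innovation density that is locally bounded below (Assumptions 2.1 and 2.2).

- We expand the covariance between a bit and an earlier pattern of bits. Its linear term obeys the latent recursion and has full rank. A filter depending only on the poles removes the nonlinear terms up to any order that the moments allow (Theorem 3.1).
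- Given bounds on the order and the pole moduli, we estimate the order, the normalized coefficients and the causal graph. The rate depends explicitly on the number of finite moments. It is $T^{-1/2+\varepsilon}$ on compact classes with all moments (Theorem 4.1).
- We prove that $\varepsilon$ cannot be replaced by any sequence tending to zero (Theorem 5.1). Together, the two theorems give a necessary and sufficient condition for a link strength to be detectable in every such class (Corollary 5.1).

Section 2 describes the model, and Section 3 gives the expansion. The upper and lower bounds are in Sections 4 and 5. Section 6 contains an example and Section 7 concludes. The main proofs are in the appendices.

**Notation:** $(u;v)$ denotes vertical stacking, and $q$ is the forward shift in the lag index, $q\Gamma_n=\Gamma_{n+1}$. The norm $\|\cdot\|$ is the spectral norm for matrices and the total variation norm for signed measures. The smallest singular value is $\sigma_{\min}$.

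## 2 Granger causality in non-Gaussian autoregressions

The signal $y_t\in\mathbb R^d$ and its measurement $y^Q_t\in\{0,1\}^d$ satisfy

$$y_t=\sum_{l=1}^mA_ly_{t-l}+e_t,\qquad y^Q_{i,t}=\mathbf 1\{y_{i,t}>\theta_i\}.\tag{1}$$

The order $m$, the coefficients, the thresholds and the law of $e_t$ are unknown. Put $N=dm$ and $s_t=(y_t;\dots;y_{t-m+1})$. With $F$ the companion matrix and $C=[I\ 0\ \cdots\ 0]$,

$$s_t=Fs_{t-1}+C^\top e_t,\qquad y_t=Cs_t.$$

The eigenvalues of $F$ are called the *poles*.

**Assumption 2.1.** Every pole satisfies $0<|\lambda|<1$, and $y$ is the stationary solution of (1). The $e_t$ are i.i.d. with finite variance. They have a density that is bounded away from zero on a neighbourhood of $e^*=(I-\sum_lA_l)\theta$.

**Assumption 2.2 (Non-resonance).** No pole is a product of two or more poles, with repetitions allowed.

**Remark 2.1.** Any positive continuous density meets the local condition, whatever the thresholds. Skewed and discontinuous densities are allowed, as is dependence between the components of $e_t$. Some local condition is needed. Suppose that $\theta=0$, that the innovations are bounded with all coordinates away from zero, and that the coefficients are small. Then the bits depend only on the current innovation. Multi-level quantizers reduce to (1) by merging cells.

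**Remark 2.2.** The conditions on the poles hold for almost every stable choice of coefficients, even when any set of off-diagonal entries is constrained to vanish. Indeed, they fail only if one of the polynomials $\det A_m$ or $\det(F\otimes I-I\otimes F^{\otimes k})$, $k\ge2$, vanishes. None of these vanishes at $(A_1,\dots,A_m)=(0,\dots,0,I/2)$. Repeated poles are allowed.

**Definition 2.1 (Granger causality).** For $j\neq i$, channel $j$ does *not Granger cause* channel $i$ if the conditional law of $y_{i,t+1}$ given $(y_u)_{u\le t}$ is almost surely unchanged when channel $j$ is removed from the conditioning.

In model (1), this holds if and only if $(A_l)_{ij}=0$ for all $l$. Sufficiency is immediate. For necessity, note that $s_t$ has a density conditionally on $(y_u)_{u\le t-m}$. Hence no nonzero linear combination of $y_{j,t},\dots,y_{j,t-m+1}$ is a function of the past of the other channels. If some $(A_l)_{ij}\ne0$, the conditional mean of $y_{i,t+1}$ is therefore not such a function either.

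The bits are unchanged when a channel and its threshold are multiplied by the same positive number, so a normalization is required. Let $f_i$ be the stationary density of channel $i$. Theorem 3.1 shows that it is continuous and positive at $\theta_i$. Define

$$D=\operatorname{diag}\big(f_1(\theta_1),\dots,f_d(\theta_d)\big),\qquad A_l^*=DA_lD^{-1}.$$

The *strength* of the link $j\to i$ is $\max_l|(A^*_l)_{ij}|$. It is zero exactly when $j$ does not Granger cause $i$.

**Definition 2.2 (Compact class).** Let $\mathcal M$ be a set of $d$-channel models satisfying Assumptions 2.1 and 2.2. It is a *compact class* if every sequence in $\mathcal M$ has a subsequence of constant order that converges to a member of $\mathcal M$. Convergence means convergence of the coefficients and thresholds, and $L^1$ convergence of the innovation densities. The class *has $k$ moments* if $\sup_{\mathcal M}E|e_0|^k<\infty$.

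A single model is a compact class, so the upper bounds below also apply to each fixed model.

## 3 Covariances under binary quantization

Let $\overline m\ge m$ be a known bound on the order. Let $\phi_t$ be the vector of indicators of the $2^{d\overline m}$ possible values of $(y^Q_t,\dots,y^Q_{t-\overline m+1})$. Put

$$\Gamma_n=\operatorname{Cov}(y^Q_n,\phi_0),\qquad \Psi=\operatorname{Cov}(s_0,\phi_0).$$

Only $\Gamma_n$ can be estimated directly. Its unquantized counterpart is $\operatorname{Cov}(y_n,\phi_0)=CF^n\Psi$.

**Theorem 3.1.** Let $K\ge1$ be an integer. Let $\mathcal M$ be a compact class with $K+1$ moments, orders at most $\overline m$, and poles of modulus less than $r<1$. The following hold uniformly over $\mathcal M$.

1. The densities $f_i$ are continuous and bounded, and $f_i(\theta_i)$ is bounded away from zero.
2. $\Psi$ has rank $N$, and $\sigma_{\min}(\Psi)$ is bounded away from zero.
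3. There are matrix-valued homogeneous polynomials $P_k$ of degree $k$, depending on the model but not on $n$, such that

$$\Gamma_n=DCF^n\Psi+\sum_{k=2}^KP_k(F^n)+O\big(r^{(K+1)n}\big).\tag{2}$$

*Proof.* See Appendix A.

**Remark 3.1.** The first term of (2) plays the role of Bussgang's theorem [2]. Expansions of this Appell type are familiar for long-memory moving averages; see Surgailis [14] and Ho and Hsing [8]. Products of poles likewise form the spectrum of Ornstein–Uhlenbeck transition operators [12], and Assumption 2.2 is Poincaré's non-resonance condition. Two features of Theorem 3.1 matter here. The recursion supplies the smoothness that the expansion needs, and $\Psi$ has full rank for every admissible innovation law.

For a square matrix $G$, define the monic polynomial

$$\chi_G(q)=\prod_{k=2}^K\det\big(qI-G^{\otimes k}\big),$$

with $\chi_G=1$ if $K=1$. Its roots are the products of between $2$ and $K$ eigenvalues of $G$. Since $P_k(F^n)$ is linear in $(F^{\otimes k})^n$, the Cayley–Hamilton theorem and (2) give

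$$\chi_F(q)\Gamma_n=DCF^n\chi_F(F)\Psi+O\big(r^{(K+1)n}\big).\tag{3}$$

Assumption 2.2 makes $\chi_F(F)$ invertible. The filter thus removes the unknown polynomials $P_k$ without removing any mode of the system.

## 4 Inferring Granger causality from a finite record

The filter in (3) depends on the unknown poles. We therefore look for coefficients whose own filter makes the sample covariances obey their own recursion.

Fix $\overline m$, $K$ and $0<r_0<r_1<1$ with $r_1^{K+1}<r_0$. Given $y^Q_1,\dots,y^Q_T$, let $\hat\Gamma_n$ be the sample covariance of the pairs $(y^Q_{t+n},\phi_t)$, $\overline m\le t\le T-n$. Set

$$L=\Big\lceil\frac{\log T}{2(K+1)\log(1/r_1)}\Big\rceil,\qquad \eta=\frac{(\log T)^2}{\sqrt T},\qquad \gamma=\frac12\Big(1-\frac{\log r_0}{(K+1)\log r_1}\Big)>0.$$

**Definition 4.1 (Feasible candidate).** A candidate consists of an order $1\le\hat m\le\overline m$ and real matrices $\hat A_1,\dots,\hat A_{\hat m}$, with companion matrix $\hat F$. Put

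$$J_n=\chi_{\hat F}(q)\hat\Gamma_n,\qquad R_n=(J_{n+\hat m-1};\dots;J_n).$$

The candidate is *feasible* if $\max_l\|\hat A_l\|\le\log T$ and

$$\max_{L\le n\le2L}\|R_{n+1}-\hat FR_n\|\le\eta\log T,\tag{4}$$

$$\sigma_{\min}(R_L)\ge r_0^L.\tag{5}$$

The estimate is any feasible candidate of smallest order; it is arbitrary if there is none. A link $j\to i$ is declared when $\max_l|(\hat A_l)_{ij}|>T^{-\gamma}$.

**Theorem 4.1.** Let $\mathcal M$ be a compact class with $K+1$ moments, orders at most $\overline m$, and poles in the annulus $r_0<|\lambda|<r_1$. There is $T_0$ such that, for all $T\ge T_0$ and every model in $\mathcal M$, with probability at least $1-T^{-2}$,

$$\hat m=m\qquad\text{and}\qquad\max_l\|\hat A_l-A^*_l\|\le T^{-\gamma}.$$

On this event no false link is declared, and every link of strength greater than $2T^{-\gamma}$ is declared.

*Proof.* See Appendix B.

**Remark 4.1.** Every compact class admits bounds $\overline m,r_0,r_1$. If it has all moments, then $K$ can be chosen so that $\gamma>1/2-\varepsilon$. For a fixed model covered by the theorem, the Borel–Cantelli lemma shows that the order and the causal graph are almost surely correct for all large $T$.

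**Remark 4.2.** Condition (4) is an instrumental-variable equation, with past bit patterns as instruments. On its own it admits spurious solutions, because the filter of a wrong candidate can erase a true mode. Condition (5) excludes these by requiring every mode of the candidate to be present in the data.

## 5 Limits of inference under binary quantization

For unquantized data, least squares estimates the coefficients at rate $T^{-1/2}$. For Gaussian signals, the normalized coefficients are smooth functions of finitely many moments of the bits, so that rate is again available. It is lost when quantization and an unknown innovation law occur together.

**Theorem 5.1.** Let $\varepsilon_T\to0$. There is a compact class of first-order bivariate models $y=(x;z)$, with zero thresholds, common poles and innovations supported in $[-7,7]^2$, that contains for each large $T$

1. a model in which $x$ does not Granger cause $z$, and
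2. a model in which the link $x\to z$ has strength at least $T^{-1/2+\varepsilon_T}$,

such that the total variation distance between their laws of $(y^Q_1,\dots,y^Q_T)$ tends to zero.

*Proof.* See Appendix C.

**Remark 5.1.** The proof uses Le Cam's two-point method [15]. In the non-causal model, a small fraction of the innovations take special values that write the current bits of both channels into the digits of $z$. Other rare innovations read those digits and flip the bit of $z$. A long run of special values is very unlikely. Nevertheless, the conditional probabilities of such runs approximately determine the whole conditional law of the state, and they do so linearly. Weighted readings can therefore imitate a causal link up to an error of higher order than its strength.

Call a positive sequence $\beta_T$ *detectable* in $\mathcal M$ if, for each link, some tests of "strength zero" against "strength at least $\beta_T$", based on $y^Q_1,\dots,y^Q_T$, have error probabilities tending to zero uniformly over $\mathcal M$.

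**Corollary 5.1.** The sequence $\beta_T$ is detectable in every compact class with all moments if and only if there is $\varepsilon>0$ such that $\beta_T\ge T^{-1/2+\varepsilon}$ for all large $T$.

*Proof.* Sufficiency follows from Theorem 4.1 and Remark 4.1. If there is no such $\varepsilon$, then $\beta_T\le T^{-1/2+\varepsilon_T}$ along a subsequence, for some $\varepsilon_T\to0$. Along it, the sum of the two error probabilities of any test tends to one on the pairs of Theorem 5.1. ∎

## 6 Example

The system simulated in [1] has the coefficients

$$\begin{aligned}x_t&=0.95\sqrt2\,x_{t-1}-0.9025\,x_{t-2}-0.9\,z_{t-1}+e_{1,t},\\ z_t&=-1.05\,z_{t-1}-0.85\,z_{t-2}-0.8\,x_{t-1}+e_{2,t}.\end{aligned}$$

Its poles have moduli of about $0.947$ and $0.925$. When the link $x\to z$ is removed, the moduli are $0.95$ and about $0.922$. In both cases every product of two or more poles is smaller in modulus than every pole, so Assumption 2.2 holds.

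Take $r_0=0.92$ and $r_1=0.951$. Theorem 4.1 then applies to any thresholds and any positive continuous innovation density with $K+1$ moments, and $\gamma\approx1/2-0.83/(K+1)$. Finite variance already suffices to recover the order and the causal graph.

## 7 Conclusions

Under Assumptions 2.1 and 2.2, one bit per channel and sample detects causal links of strength $T^{-1/2+\varepsilon}$ in every compact class with all moments. Neither the innovation law nor the thresholds need be known. No rate $T^{-1/2+o(1)}$ holds in all such classes.

Several questions remain open. Resonant poles and singular $A_m$ are not covered. The latter restriction excludes the case, allowed in [1], where one equation has lower order than the other. The estimator is asymptotic in nature: its filter has degree of order $(dm)^K$, and $T_0$ may be large. Finally, the lower bound uses rough densities, so it does not rule out the rate $T^{-1/2}$ under smoothness assumptions.

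## Appendix A. Proof of Theorem 3.1

All constants are uniform over $\mathcal M$. By compactness, $\|F^n\|=O(r^n)$, and both $\|F^{-1}\|$ and $E|s_0|^{K+1}$ are bounded. The matrix

$$\mathcal C=[C^\top\ \ FC^\top\ \cdots\ F^{m-1}C^\top]$$

is block triangular with identity diagonal blocks, so it has a bounded inverse.

### A.1 Smoothing by the recursion

Fix a channel $i$, with distribution function $\Phi$, and let $\ell_n$ be the $i$th row of $CF^n$. Grouping the innovations in blocks of length $m$ gives

$$y_{i,n}=\sum_{k\ge0}H_kE_k,\qquad H_k=\ell_{km}\mathcal C,\qquad E_k=(e_{n-km};\dots;e_{n-km-m+1}).$$

Since $F$ is invertible, $|H_k|\ge c_0\varrho^k$ for some $c_0>0$ and $0<\varrho<1$. The variable $S_n=y_{i,n}-\ell_ns_0$ depends only on $e_1,\dots,e_n$. It contains the first $k_n=\lfloor n/m\rfloor$ blocks in full.

Let $g$ be the density of $E_k$, and put $\delta=(\varrho r^m)^{K+1}$. By $L^1$ compactness, $g=g'+g''$, where $\|g''\|_1\le\delta$ and $g'$ belongs to a fixed finite set of smooth, compactly supported functions.

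Substitute this decomposition for the density of $E_0$. In the term containing $g''$, substitute it for the density of $E_1$, and continue through $k_n$ blocks. The result is

$$P(S_n\le u)=G_n(u)+O(\delta^{k_n}),\tag{6}$$

uniformly in $u$, where $G_n$ is a sum of $k_n$ terms. Term $k$ has $g''$ in blocks $0,\dots,k-1$, has $g'$ in block $k$, and has the true law in the remaining innovations.

Let the derivatives fall on $g'$. Then term $k$ and its derivatives up to order $K+1$ are

$$O\big(\delta^k\varrho^{-(K+1)k}\big)=O\big(r^{(K+1)mk}\big).$$

Hence the $G_n$ are bounded in $C^{K+1}$.

In $EG_n(u-\ell_ns_0)$, term $k$ no longer depends on $n$. These functions are therefore partial sums of a series that converges in $C^{K+1}$, and by (6) its sum is $\Phi$. So $\Phi$ is bounded in $C^{K+1}$, and

$$EG_n^{(j)}(u-\ell_ns_0)=\Phi^{(j)}(u)+O\big(r^{(K+1)n}\big),\qquad 0\le j\le K+1.\tag{7}$$

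### A.2 The expansion

Let $\xi$ be a component of $\phi_0-E\phi_0$. There are bounded constants $c_\alpha$, indexed by multi-indices $1\le|\alpha|\le K$, such that

$$E[\xi\,\psi(s_0)]=\sum_\alpha c_\alpha E[\partial^\alpha\psi(s_0)]\tag{8}$$

for all polynomials $\psi$ of degree at most $K$. To see this, take $\psi$ to be each nonconstant monomial in turn. This gives a triangular system with diagonal entries $\alpha!$. For $|\alpha|=1$, the constant $c_\alpha$ is the corresponding entry of $\operatorname{Cov}(s_0,\xi)$.

For general $\psi\in C^{K+1}$, subtract the Taylor polynomial of degree $K$ at zero. The moment bound shows that (8) holds up to a constant times the supremum of the derivatives of order $K+1$.

Apply this to $\psi(s)=G_n(\theta_i-\ell_ns)$, for which that supremum is $O(|\ell_n|^{K+1})$. By (6), (7) and the independence of $S_n$ from $(s_0,\xi)$,

$$\operatorname{Cov}(y^Q_{i,n},\xi)=\sum_{1\le|\alpha|\le K}(-1)^{|\alpha|+1}c_\alpha\,\Phi^{(|\alpha|)}(\theta_i)\,\ell_n^\alpha+O\big(r^{(K+1)n}\big).$$

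The terms with $|\alpha|=1$ sum to $f_i(\theta_i)\ell_n\operatorname{Cov}(s_0,\xi)$. This proves (2).

### A.3 Nondegeneracy

Put $s^*=(\theta;\dots;\theta)$, so that $s^*=Fs^*+C^\top e^*$. Then

$$s_0-s^*=\mathcal C\,(e_0-e^*;\dots;e_{1-m}-e^*)+\sum_{j\ge m}F^jC^\top(e_{-j}-e^*).$$

The first term has a density bounded below near zero. The second is independent of it and has zero in its support. Indeed, any finite number of its summands are small with positive probability, and the remaining tail tends to zero in probability. Hence the density of $s_0$ is bounded below near $s^*$. It follows that $f_i(\theta_i)>0$, and that every orthant with vertex $s^*$ has positive probability.

Let $v\in\mathbb R^N$ be nonzero, and choose an orthant whose signs agree with the nonzero entries of $v$. Almost surely, $v^\top(s_0-s^*)$ is positive on this orthant and negative on the opposite one. Both orthant events are determined by $\phi_0$. Thus $E[v^\top s_0\mid\phi_0]$ is not constant, which means that $v^\top\Psi\ne0$. So $\Psi$ has rank $N$.

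For uniformity, consider a convergent sequence of models. Finite truncations of the moving-average representation converge in law, and the tails are uniformly small in $L^2$. Hence the finite-dimensional laws of $y$ converge. Bounded second moments and continuous marginals then give convergence of $\Psi$. The functions $\Phi$ converge and have bounded second derivatives, so $f_i(\theta_i)$ converges as well. Thus $f_i(\theta_i)$ and $\sigma_{\min}(\Psi)$ are positive continuous functions on the compact set $\mathcal M$. ∎

## Appendix B. Proof of Theorem 4.1

All bounds are uniform over $\mathcal M$ and over feasible candidates. The symbol $\tilde O$ hides a fixed power of $\log T$.

### B.1 Sampling error

Let $k=\lceil(\log T)^2\rceil$ and $\tilde y_t=y_t-CF^ks_{t-k}$. This is a function of the last $k$ innovations. The bits of $y_t$ and $\tilde y_t$ can differ only if $|CF^ks_{t-k}|>r_1^{k/2}$, or if $|y_{i,t}-\theta_i|\le r_1^{k/2}$ for some $i$. By Markov's inequality and the boundedness of $f_i$, this has probability $O(r_1^{k/2})$, which is smaller than any power of $1/T$. We may therefore use the bits of $\tilde y$, both in the sample and in the expectations.

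For $n\le3L$, each entry of $\hat\Gamma_n$ is then built from three averages of $[0,1]$-valued variables. Each average splits into $O((\log T)^2)$ i.i.d. subsequences, each of length at least a constant times $T/(\log T)^2$. By Hoeffding's inequality, a deviation larger than $\eta$ in one subsequence has probability at most $2\exp(-c_1(\log T)^2)$, with $c_1>0$. A union bound gives

$$\max_{0\le n\le3L}\|\hat\Gamma_n-\Gamma_n\|=O(\eta)\tag{9}$$

with probability at least $1-T^{-2}$, for large $T$.

We work on this event. All filters have bounded degree, so only lags in $[L,3L]$ occur once $T$ is large. At these lags the remainder in (2), with $r=r_1$, is $O(T^{-1/2})$.

### B.2 The true model is feasible

Rescale the channels by $D$. We may then assume that $D=I$ and $A_l=A_l^*$. By compactness, there is $r'>r_0$ with $\|F^{-n}\|=O((r')^{-n})$. The choice of $L$ gives

$$\eta\,r_0^{-L}=\tilde O(T^{-\gamma}),\qquad \tilde O\big(\eta\|F^{-L}\|\big)=o(T^{-\gamma}).\tag{10}$$

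Let $\mathcal P$ be the set of products of two or more poles. Its distance from the set of poles is bounded below on $\mathcal M$. Indeed, products with many factors have modulus below $r_0/2$, and Assumption 2.2 and compactness apply to the finitely many others. In particular, $\chi_F(F)$ has a bounded inverse.

For $0\le j<m$, the matrix $CF^{-j}$ selects block $j+1$ of the state. For the true candidate, (3) and (9) therefore give

$$R_n=F^{n+m-1}\chi_F(F)\Psi+O(\eta),\qquad L\le n\le2L+1.$$

This implies (4). The main term of $R_L$ has smallest singular value at least a constant times $(r')^L$, and $\eta=o(r_0^L)$, so (5) holds too. The true candidate is thus feasible, and $\hat m\le m$.

### B.3 A feasible filter erases no true mode

Take any feasible candidate, and put $\omega(q)=\det(qI-F)\chi_F(q)$. By (3), (9) and the Cayley–Hamilton theorem, $\omega(q)\hat\Gamma_n=O(\eta)$. Scalar filters commute, so $\omega(q)R_L=\tilde O(\eta)$.

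On the other hand, iterating (4) a bounded number of times gives

$$\omega(q)R_L=\omega(\hat F)R_L+\tilde O(\eta).$$

By (5), $R_L$ has a right inverse of norm at most $r_0^{-L}$. Hence $\|\omega(\hat F)\|=\tilde O(T^{-\gamma})\to0$.

Since $\omega$ is monic of bounded degree, each eigenvalue of $\hat F$ is within $o(1)$ of a root of $\omega$. These roots are products of one or more poles. Each root of $\chi_{\hat F}$ is therefore within $o(1)$ of $\mathcal P$, and so stays away from the poles. Consequently $\chi_{\hat F}(F)$ is bounded and its determinant is bounded away from zero. Its inverse is therefore bounded.

### B.4 Order and coefficients

Put

$$\Delta=CF^{\hat m}-\sum_{l=1}^{\hat m}\hat A_lCF^{\hat m-l}.$$

Apply $\chi_F(q)$ to the top block of the residual in (4), at $n=L$. By (3) and (9),

$$\Delta\,F^L\,\chi_{\hat F}(F)\,\chi_F(F)\,\Psi=\tilde O(\eta).$$

The last three factors have bounded right inverses. Hence $\|\Delta\|=o(T^{-\gamma})$ by (10).

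If $\hat m<m$, then $\Delta F^{-\hat m}=[I,\,-\hat A_1,\dots,-\hat A_{\hat m},\,0,\dots,0]$ has norm at least one, a contradiction. Hence $\hat m=m$, and

$$[A_1-\hat A_1,\dots,A_m-\hat A_m]=\Delta F^{1-m}=o(T^{-\gamma}).$$

The statements about links follow. ∎

## Appendix C. Proof of Theorem 5.1

We first use innovation laws with singular parts, and smooth them in C.6.

### C.1 The two models

Fix $a=10^{-3}$, $c=a/2$ and $F=\operatorname{diag}(c,a)$. These poles are non-resonant. Fix $0<p\le1/50$, and let $\kappa>0$ tend to zero. Until C.6, constants depend only on $p$. Put

$$B=(16/p)^4,\qquad \tau=\frac{\log2}{\log(2B)},\qquad n=\Big\lfloor\frac{\log(1/\kappa)}{\log(2B)}\Big\rfloor,$$

so that

$$\kappa B^n\le2^{-n}\le2\kappa^\tau.\tag{11}$$

Fix an integer $j_0\ge1$ with $a^{j_0}\sqrt B\le1/2$.

For a symbol $b=(b^x,b^z)\in\{0,1\}^2$, let

$$v_b=\big(3(2b^x-1);\ 3(2b^z-1)(1+b^x)\big).$$

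The point $v_b$ lies in the quadrant labelled $b$. The four points have the distinct $z$-coordinates $\pm3,\pm6$. Define

$$\nu=(1-p)\,\mathrm{Unif}[-1,1]^2+\frac p4\sum_b\delta_{v_b}.$$

In C.3 we construct a signed measure $h$ of total mass zero on $[-2,2]\times[-1,1]$, with $\|h\|=O(B^{n/2})$. Let $h^\pm$ be its positive and negative parts, and let $Z=1+\kappa\|h\|/2$, which tends to one. In both models the state $s_t=(x_t;z_t)$ is stationary and satisfies $s_t=Fs_{t-1}+e_t$.

- In the *non-causal model*, $e_t\sim(\nu+\kappa h^+)/Z$, and the quantized signals are $x$ and $z$.
- In the *causal model*, $e_t\sim(\nu+\kappa h^-)/Z$, and the quantized signals are $x$ and $z+\kappa x$. This pair is a first-order autoregression with the same poles and with cross coefficient $\kappa(c-a)$.

Call a state *admissible* if it equals $\sum_{j\ge0}F^je_{-j}$, where each $e_{-j}$ is one of the $v_b$ or lies in $[-2,2]\times[-1,1]$. In both models the state is almost surely admissible. Admissible states lie in $\mathcal X=[-7,7]^2$.

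### C.2 Filter operators

For signed measures $\lambda$ and $\pi$, and $k\in\{0,\kappa\}$, let $M_b[\lambda,k]\pi$ be the restriction of $(F_*\pi)*\lambda$ to the set

$$\big\{(x;z):\ \mathbf 1\{x>0\}=b^x,\ \ \mathbf 1\{z+kx>0\}=b^z\big\}.$$

Here $F_*\pi$ is the image of $\pi$ under $F$. Put

$$M_b=M_b[\nu,0],\qquad M_b'=M_b[\nu+\kappa h^+,0],\qquad M_b''=M_b[\nu+\kappa h^-,\kappa].$$

Suppose the state has conditional law $\pi$ in the non-causal model. Then the next symbol is $b$ with probability $\|M'_b\pi\|/Z$, and the new conditional law is $M'_b\pi/\|M'_b\pi\|$. The operators $M''_b$ play the same role in the causal model. For small $\kappa$ and any probability measure $\pi$ on $\mathcal X$, the uniform part of $\nu$ gives

$$\|M'_b\pi\|\ge1/5,\qquad \|M''_b\pi\|\ge1/5.\tag{12}$$

We also need a weaker norm. Let $\|\mu\|_*=\sup_\psi|\int\psi\,d\mu|$, over Borel functions $\psi$ on $\mathcal X$ that are $C^{j_0}$ in $z$ and satisfy $|\partial_z^j\psi|\le1$ for $0\le j\le j_0$. Then $|\mu(\mathcal X)|\le\|\mu\|_*\le\|\mu\|$.

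For $s=(x;z)\in\mathcal X$, the measure $M_b\delta_s$ has two parts. One is an atom of mass $p/4$ at $Fs+v_b$. The other has density $(1-p)/4$ on the rectangle with opposite corners $0$ and $(2b^x-1+cx;\ 2b^z-1+az)$. Hence $\|M_b\delta_s-M_b\delta_0\|\le p/2+3a\le1/50$. The operator

$$N_b\mu=M_b\mu-\mu(\mathcal X)M_b\delta_0$$

therefore has total variation norm at most $1/50$.

For a test function $\psi$, put $\tilde\psi(s)=\int\psi\,d(M_b\delta_s)$. Then $|\tilde\psi-\tilde\psi(0)|\le1/50$. Direct differentiation gives $|\partial_z^j\tilde\psi|\le a^j$ for $1\le j\le j_0$. Consequently,

$$\mu(\mathcal X)=0\quad\Longrightarrow\quad\|M_b\mu\|\le\frac{\|\mu\|}{50},\qquad\|M_b\mu\|_*\le\frac{\|\mu\|_*}{50}.\tag{13}$$

Next we compute the effect of the link. Define

$$(\mathcal G\mu)(x)=\tfrac{1-p}4\,x\;\mu\{(x';z'):|x-cx'|\le1\}.$$

This function is supported in $[-1-7c,1+7c]$. Its $L^1$ norm and its variation are $O(\|\mu\|)$. Let $\mathcal T_b\mu$ be the signed measure on the line $z=0$ given by

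$$\int\psi\,d(\mathcal T_b\mu)=(2b^z-1)\int_{\mathbf 1\{x>0\}=b^x}\psi(x,0)\,(\mathcal G\mu)(x)\,dx.$$

Replacing the boundary $z=0$ by $z=-\kappa x$ affects only the contribution of the uniform part of $\nu$. Near $z=0$, the density of that contribution does not depend on $z$. Integrating over the thin wedge between the two boundaries gives, for probability measures $\pi$ on $\mathcal X$,

$$\big\|(M_b[\nu,\kappa]-M_b)\pi-\kappa\mathcal T_b\pi\big\|_*=O(\kappa^2).\tag{14}$$

### C.3 Construction of $h$

Let $\mathcal W$ be the set of words $w=(w_1,\dots,w_k)$ of symbols with length $n<k\le2n$. The symbol $w_1$ refers to the most recent time. Put

$$(x_w;z_w)=\sum_{j=1}^kF^{j-1}v_{w_j},\qquad \mu_w=M_{w_1}\cdots M_{w_n}N_{w_{n+1}}\cdots N_{w_{k-1}}M_{w_k}\delta_0.$$

Note that $\|\mu_w\|\le1$.

Let $E_w$ be the set of admissible states whose last $k$ innovations are $v_{w_1},\dots,v_{w_k}$. For admissible states,

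$$\begin{aligned}&|x-x_w|\le7a^k\ \text{ and }\ |z-z_w|\le7a^k&&\text{on }E_w,\\ &|z-z_w|\ge a^{k-1}&&\text{off }E_w.\end{aligned}\tag{15}$$

For the second line, suppose that the first mismatch is at position $j\le k$. The $z$-coordinates there differ by at least $2$, so $|z-z_w|\ge a^{j-1}(2-14a)$.

Choose a finitely supported signed measure $\zeta$ on $\{1/4\le|u|\le1/2\}$ with

$$\zeta((0,\infty))=1,\qquad\int u^j\,d\zeta=0\quad(0\le j<j_0).$$

For example, subtract from $\delta_{1/2}$ its Lagrange extrapolation formula based on $j_0$ points of $[-1/2,-1/4]$. Let $\zeta_w$ be the image of $\zeta$ under $u\mapsto-az_w+a^{|w|}u$. Define

$$h(dx,dz)=\sum_{w\in\mathcal W}(4/p)^{|w|}\,(\mathcal G\mu_w)(x+cx_w)\,dx\;\zeta_w(dz).$$

This measure has mass zero and the support stated in C.1. Also $\|h\|=O(B^{n/2})$, because

$$\sum_{w\in\mathcal W}(4/p)^{|w|}=O\big((16/p)^{2n}\big)=O(B^{n/2}).$$

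Suppose that an innovation from term $w$, of length $k$, follows an admissible state $(x;z)$. The new $z$-coordinate is

$$z^+=a(z-z_w)+a^ku,\qquad u\in\operatorname{supp}\zeta.\tag{16}$$

By (15), on $E_w$ it has the sign of $u$, and $|z^+|\le a^k$. Off $E_w$, its sign does not depend on $u$.

In both cases $|z^+|\ge a^{2n}/8$. This exceeds $7\kappa$ for small $\kappa$, by (11) and $B>a^{-2}$. Hence $M_b[h^-,\kappa]=M_b[h^-,0]$ on measures carried by admissible states. On such measures,

$$M''_b-M'_b=(M_b[\nu,\kappa]-M_b)-\kappa M_b[h,0].\tag{17}$$

### C.4 Cancellation of the link

**Lemma C.1.** Let $\pi$ be the conditional law of the state in the non-causal model, given any finite number (possibly zero) of the most recent symbols. Then, uniformly in $\pi$ and $b$,

$$\|(M''_b-M'_b)\pi\|_*=O(\kappa^{1+\tau}).$$

*Proof.* Conditioning on fewer symbols gives a mixture of laws conditioned on more. We may therefore assume that at least $2n$ symbols are given. Call the most recent ones $b_1,\dots,b_{2n}$. There are positive measures $\alpha_k$, carried by admissible states, such that

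$$\alpha_0=\pi,\qquad \alpha_{k-1}=M'_{b_k}\alpha_k\quad(1\le k\le2n).$$

By (12), $\|\alpha_k\|\le5^k$.

The innovation $v_b$ always produces the symbol $b$. So for a word $w\in\mathcal W$ of length $k$,

$$(4/p)^k\,\pi(E_w)=\|\alpha_k\|\,\mathbf 1\{w=(b_1,\dots,b_k)\}.\tag{18}$$

Up to an error $O(\kappa\|h\|5^k)$ in total variation, $\alpha_{k-1}$ equals

$$M_{b_k}\alpha_k=\|\alpha_k\|\,M_{b_k}\delta_0+N_{b_k}\alpha_k.$$

Substitute successively, using the left side for $k\le n$ and the right side for $n<k\le2n$. The final term contains $n$ of the operators $N_b$ and has norm at most $50^{-n}5^{2n}=2^{-n}$. The accumulated error is $O(\kappa\|h\|25^n)=O(\kappa B^n)$. By (11) and (18),

$$\Big\|\pi-\sum_{w\in\mathcal W}(4/p)^{|w|}\pi(E_w)\,\mu_w\Big\|=O(2^{-n}).\tag{19}$$

Now integrate a test function $\psi$ against $M_b[h,0]\pi$. For each word $w$, split according to whether the previous state lies in $E_w$.

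Off $E_w$, the sign in (16) does not depend on $u$. By Taylor's theorem and the vanishing moments of $\zeta$, the integral over $u$ is $O(a^{nj_0})$. These contributions sum to $O(B^{n/2}a^{nj_0})=O(2^{-n})$.

On $E_w$, only the values of $u$ with the sign prescribed by $b^z$ contribute. Writing $x$ for the new first coordinate, the integral over $u$ equals $(2b^z-1)\psi(x,0)+O(a^n)$. By (15), the weight in $x$ is $\mathcal G\mu_w$ translated by $O(a^n)$, and this translation changes it by $O(a^n)$ in $L^1$. The contribution of $w$ is therefore

$$(4/p)^{|w|}\pi(E_w)\Big(\int\psi\,d(\mathcal T_b\mu_w)+O(a^n)\Big).$$

By (18), the errors sum to $O((25a)^n)=O(2^{-n})$.

Since $\mathcal T_b$ is linear and bounded in total variation, (19) now gives

$$\|M_b[h,0]\pi-\mathcal T_b\pi\|_*=O(2^{-n}).$$

Combining this with (11), (14) and (17) proves the lemma. ∎

### C.5 Distance between the two records

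Fix a string of symbols. Let $\pi'_t$ and $\pi''_t$ be the conditional laws of the state in the two models after its first $t$ symbols. Thus $\pi'_0$ and $\pi''_0$ are the stationary laws. Write

$$M''_b\pi''_t-M'_b\pi'_t=M_b(\pi''_t-\pi'_t)+\mathcal R_{b,t},\tag{20}$$

$$\mathcal R_{b,t}=(M''_b-M'_b)\pi'_t+(M''_b-M_b)(\pi''_t-\pi'_t).\tag{21}$$

Work in either of the two norms. Let $d_t$ be the norm of $\pi''_t-\pi'_t$, and suppose that every $\mathcal R_{b,t}$ has norm at most $\rho$.

At $t=0$, the left sides of (20) sum over $b$ to $Z(\pi''_0-\pi'_0)$. By (13), $d_0\le4(d_0/50+\rho)$. Normalizing two positive measures of mass at least $1/5$ multiplies their distance by at most $10$. By (12) and (13), $d_{t+1}\le10(d_t/50+\rho)$. Therefore

$$\sup_td_t\le13\rho.\tag{22}$$

In total variation, $M'_b-M_b$ and $M''_b-M_b$ have norm $O(\kappa B^{n/2})$. A first use of (22) gives $\|\pi''_t-\pi'_t\|=O(\kappa B^{n/2})$. The last term of (21) is then $O(\kappa^2B^n)=O(\kappa^{1+\tau})$. By Lemma C.1, $\|\mathcal R_{b,t}\|_*=O(\kappa^{1+\tau})$. A second use of (22) gives $\|\pi''_t-\pi'_t\|_*=O(\kappa^{1+\tau})$.

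Take total masses in (20). The conditional probabilities of the next symbol in the two models differ by $O(\kappa^{1+\tau})$, uniformly in the string and in $t$. By (12), they are at least $1/6$ for small $\kappa$. Bound each conditional relative entropy by the corresponding $\chi^2$ divergence, and use the chain rule. The relative entropy between the two laws of $T$ symbols is then

$$O\big(T\kappa^{2+2\tau}\big).\tag{23}$$

### C.6 Passing to a compact class

Take $\kappa_T=T^{-1/2+\varepsilon_T}\log T$. For each fixed $p$, the bound (23) is $T^{-\tau+o(1)}$. By Pinsker's inequality, the total variation distance between the two records tends to zero. Also $\kappa_T\|h\|\to0$. A diagonal choice gives a sequence $p_T\to0$ along which both limits remain zero.

Fix a large $T$. In either model, each signal equals its threshold with probability zero. Indeed, the uniform part has a density, and the $v_b$ place the state far from both thresholds. The measures $h^\pm$ have a density in $x$, and they keep the second signal away from zero by (16).

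Add to every innovation an independent variable that is uniform on a small square centred at zero. As the side of the square tends to zero, the probability that any of the first $T$ symbols changes tends to zero. Choose the side to be at most $1/T$, and small enough that this probability is at most $1/T$ in both models.

The resulting models satisfy Assumptions 2.1 and 2.2. For large $T$, their innovations, expressed in the coordinates of the quantized signals, are supported in $[-7,7]^2$. Since $p_T$, $\kappa_T$ and $\kappa_T\|h\|$ tend to zero, the innovation densities converge in $L^1$ to the uniform density on $[-1,1]^2$. The coefficient matrices converge to $F$. The limit model also satisfies both assumptions, so these models and their limit form a compact class.

By part 1 of Theorem 3.1, the strength of the link in the causal model is at least a constant times $\kappa_T$. This exceeds $T^{-1/2+\varepsilon_T}$ for large $T$. ∎
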